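\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{lmodern,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lead}{\widehat{\theta}}
\newcommand{\chal}{\widetilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

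\title{Optimal Pure Exploration via Posterior Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether posterior sampling alone can explore optimally in a general structured bandit.
We answer with Posterior Self-Play (PSP).
Like top-two Thompson sampling, it draws a leader from the posterior, and then a challenger with a different answer.
It plays the arm that best separates the current leader from the dissenting draws of all earlier rounds.
The rule has no tuning parameter and no forced exploration, and it computes neither a gradient nor an optimal allocation.
We prove that PSP attains the optimal exponent of posterior convergence and the optimal fixed-confidence sample complexity, almost surely, at prior-almost every instance.
This holds for questions with finitely many answers in any continuous model with compact parameter and arm spaces and light-tailed likelihood ratios.
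The model may be nonparametric, and the alternatives may be nonconvex.
In finite-armed log-concave exponential models, which include linear and generalized linear bandits and episodic Markov decision processes, optimality holds at every interior instance, and also in expectation.
We show that the exceptional null set cannot be removed in general, and that any rule using only the current leader and challenger can lose a factor of order $\sqrt K$ with $K$ arms.
The proof shows that the unknown parameter keeps enough posterior mass to turn PSP into approximate fictitious play in the game defined by that parameter.
\end{abstract}

\section{Introduction}

Many experiments are run to settle a single question with finitely many possible answers: which treatment is best, which products clear a threshold, or which policy is optimal.
How fast an adaptive experiment can settle such a question has been studied since \citet{chernoff1959}, and in bandit models the limit is well understood \citep{garivier2016,russo2020}.

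The limit is the value of a game.
Let $\theta\in\Theta$ be the unknown parameter, $\I(\theta)$ the correct answer, and $\Alt(\theta)=\{\vartheta\in\Theta:\I(\vartheta)\ne\I(\theta)\}$.
Write $\KL_a(\theta,\vartheta)$ for the Kullback--Leibler divergence between the observation laws of arm $a\in\A$ under $\theta$ and $\vartheta$.
An experimenter chooses a distribution over arms, a skeptic chooses an alternative, and the value is
\begin{equation}\label{eq:game}
F^*(\theta)\triangleq\max_{p\in\Delta(\A)}\ \inf_{\vartheta\in\Alt(\theta)}\int \KL_a(\theta,\vartheta)\,p(\diff a).
\end{equation}
After $t$ observations, the posterior probability of the wrong answers is at least $e^{-tF^*(\theta)-o(t)}$.
Error probability $\delta$ requires $(1-o(1))\log(1/\delta)/F^*(\theta)$ observations on average.

General methods that attain these limits solve \eqref{eq:game} at an estimate of $\theta$, either exactly or by online optimization.
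They typically need a solver for the inner minimization, and they protect the estimate by forced exploration or confidence bonuses.
Top-two Thompson sampling \citep{russo2020} needs only posterior draws, but it is designed for unstructured models and is already suboptimal in linear bandits.
One would like a rule with the simplicity of the second approach and the scope of the first.

\citet{liu2025} took a step in this direction with Frank--Wolfe Self-Play, in which the skeptic mixes over finitely many convex scenarios and both players take greedy steps.
They proved convergence of the game value for best-arm identification in unstructured and linear bandits \emph{when $\theta$ is known}.
For unknown $\theta$ they proposed a posterior-sampling variant and left its analysis open.

We show that a simpler form of self-play solves the learning problem, without scenarios or gradients.
In round $t$, draw a leader $\lead_t$ from the posterior, and then a challenger $\chal_t$ from the posterior conditioned on a different answer.
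At least one member of each earlier pair disagrees with the current leader.
Play the arm that best separates the leader from these members:
\begin{equation}\label{eq:PSP}
a_t\in\argmax_{a\in\A}\sum_{s<t}\KL_a\bigl(\lead_t,\,z_s^{\I(\lead_t)}\bigr),
\qquad\text{where}\quad
z_s^k\triangleq\begin{cases}\lead_s,&\I(\lead_s)\ne k,\\ \chal_s,&\I(\lead_s)=k.\end{cases}
\end{equation}
We call this rule \emph{Posterior Self-Play} (PSP). Our results can be summarized as follows:
\begin{center}
\emph{Top-two Thompson sampling becomes optimal in general models once it remembers its draws.}
\end{center}

\subsection{Contributions}

\paragraph{One rule for general models and questions.}
Under compactness, continuity and a moment condition, PSP attains $F^*(\theta)$ almost surely for prior-almost every $\theta$.
This holds both for posterior convergence (Theorem~\ref{thm:ae}) and for fixed-confidence identification (Theorem~\ref{thm:fc}).
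The parameter may be infinite-dimensional and the arms may form a continuum.
We assume no convexity, no differentiability and no uniqueness of the optimal allocation.
The arms that are worth playing need not identify $\theta$.

\paragraph{Every instance, and in expectation.}
For finite-armed exponential models with concave log-likelihood, the same rule is optimal at every interior instance.
Its expected sample size matches the lower bound to first order (Theorems~\ref{thm:every} and~\ref{thm:fc}).
This class contains linear, logistic, Lipschitz and unimodal bandits and episodic Markov decision processes.

\paragraph{Two limits.}
A rule that chooses its arm from the current leader and challenger alone can lose a factor of order $\sqrt K$ (Proposition~\ref{prop:memoryless}).
In the general theorem, ``almost every'' cannot be replaced by ``every'' (Example~\ref{ex:null}).

\paragraph{A proof that does not estimate $\theta$.}
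The usual analysis first proves consistency and then treats the parameter as known.
Here the posterior need not converge to $\theta$.
We show that it keeps enough mass near $\theta$, and that this suffices to make both players near-optimal responders in the \emph{true} game.

\subsection{Related Work}

Track-and-Stop \citep{garivier2016} solves \eqref{eq:game} in every round.
Game-based methods \citep{degenne2019,degenne2020} and Frank--Wolfe Sampling \citep{wang2021} solve it incrementally.
A general theory of optimal identification rates is developed by \citet{degenne2026}.
Our contribution concerns the means by which the optimal rate can be attained.

Top-two algorithms are optimal for unstructured best-arm identification when the frequency of playing the leader is tuned \citep{russo2020,shang2020,jourdan2022}.
\citet{qin2025} remove this tuning for Gaussian best-arm identification, and they also treat thresholding and $\eps$-best-arm identification.

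Besides \citet{liu2025}, the closest work is \citet{li2024}.
They obtain the optimal posterior exponent in Gaussian linear bandits by accumulating divergences to draws from a conditioned posterior, an idea on which \eqref{eq:PSP} builds.
Their method uses an inflated posterior, exponential weights with a learning rate, and mixing with an exploratory design.
\citet{kone2025} develop this approach for Pareto set identification with fixed confidence.
The idea of evaluating the skeptic's empirical mixture at a fresh posterior draw comes from Algorithm~1 of \citet{liu2025}.
PSP stores the draws themselves where that algorithm stores scenario labels, and we make no claim about that algorithm.

Fictitious play \citep{brown1951,robinson1951} converges in continuous zero-sum games \citep{danskin1981}, and in finite ones it tolerates vanishing errors \citep{leslie2006}.
\citet{hough2026} proves convergence of its Frank--Wolfe generalization.
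Our Lemma~\ref{lem:fp} is a finite-horizon form of the classical results.
We also adapt three familiar devices: the martingale view of the posterior \citep{doob1949}, control of the inverse probability of a favorable draw \citep{agrawal2013}, and the pigeonhole count behind the eluder dimension \citep{russo2013}.

\paragraph{Notation.}
We write $\Delta(\A)$ for the Borel probability measures on $\A$, and $|\cdot|$ for the Euclidean norm.
The letters $c,C$ denote positive constants that do not depend on time and may change between lines.

\paragraph{Organization.}
Section~\ref{sec:case} is a case study.
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} give the model and the algorithm.
Section~\ref{sec:analysis} contains the convergence theorems, and Section~\ref{sec:fc} treats fixed confidence.
Deferred proofs are in Section~\ref{sec:proof}.

\section{A Case Study on Gaussian Bandits}\label{sec:case}

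All observations in this section are Gaussian with unit variance.

\begin{example}[The best arm should not be played]
Take the linear bandit of \citet[Example~1]{liu2025}, with arm features $(1,0)$, $(0,1)$, $(-2,0)$ and $\theta=(1,0)$.
Use the uniform prior on $[-2,2]^2$.
Arm~1 is best, but the unique optimal allocation is $(0,2/3,1/3)$, which top-two Thompson sampling misses.
In \eqref{eq:PSP} the score of arm~3 is four times that of arm~1, so PSP does not play arm~1 after the first round.
By Theorem~\ref{thm:every}, its allocation converges to $(0,2/3,1/3)$.
\end{example}

One might hope to repair top-two sampling by making better use of the current pair, for instance by playing the arm on which its members differ most.
Call a rule \emph{memoryless} if it draws $a_t$ from a fixed kernel $q(\cdot\mid\lead_t,\chal_t)$, indexed by pairs of mean vectors and used for all problems with $K$ arms.
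Such a rule consults neither the past allocation nor the rest of $\Theta$.

\begin{proposition}[Memoryless rules fail]\label{prop:memoryless}
Let $K=m^2+1$.
For every memoryless rule there are a finite set $\Theta\subset\R^K$, a binary question and $\theta\in\Theta$ with $F^*(\theta)>0$ such that, for any prior with full support, the posterior $\Pi_t$ satisfies
\[
\limsup_{t\to\infty}-\tfrac1t\log\Pi_t(\Alt(\theta))\le \tfrac{6}{m}F^*(\theta)\qquad\text{almost surely}.
\]
\end{proposition}

\begin{example}[An exceptional instance]\label{ex:null}
Take two arms with mean vector in
\[
\Theta=\{(-1,0)\}\cup\bigl([1,3]\times\{0\}\bigr)\cup\bigl([1,3]\times\{10\}\bigr),
\]
and ask for the sign of the first mean $u$.
Give each piece prior mass $1/3$.
Let the prior be uniform on the lower segment and have density proportional to $(u-2)^4$ on the upper one.
At $\theta=(2,10)$ we have $F^*(\theta)=50$, attained by arm~2.

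Start with $a_0=1$. Any later leader on the lower segment also plays arm~1.
If only arm~1 is played, the posterior mass outside that segment is almost surely $O(t^{-2}\log^2t)$, which is summable.
Hence, with positive probability, arm~2 is never played and the exponent is $9/2$.
Theorem~\ref{thm:ae} says that such failures are confined to a prior-null set.
\end{example}

\section{Problem Formulation}\label{sec:formulation}

In round $t=0,1,\dots$ the experimenter plays $a_t\in\A$ and observes $Y_{t+1}$, with conditional density $p(\cdot\mid a_t,\theta)$ with respect to a fixed $\sigma$-finite measure.
Let $\F_t$ be generated by the random draws, arms and observations of rounds $0,\dots,t-1$.
Put $L_t(\vartheta)=\prod_{s<t}p(Y_{s+1}\mid a_s,\vartheta)$.
Given a prior $\Pi_0$, the posterior is $\Pi_t(\diff\vartheta)\propto L_t(\vartheta)\,\Pi_0(\diff\vartheta)$.

\begin{assumption}[Model]\label{as:model}
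The spaces $\Theta$ and $\A$ are compact metric spaces.
The density $p(y\mid a,\theta)$ is positive, measurable in $y$, and continuous in $(a,\theta)$.
For some $\lambda>0$,
\[
\int e^{\lambda H(y)}\,\bar p(y)\diff y<\infty,\qquad
H(y)\triangleq\max_{a,\theta,\vartheta}\log\frac{p(y\mid a,\theta)}{p(y\mid a,\vartheta)},\qquad
\bar p(y)\triangleq\max_{a,\theta}p(y\mid a,\theta).
\]
\end{assumption}

By dominated convergence, $\KL_a(\theta,\vartheta)$ is then continuous in $(a,\theta,\vartheta)$. We write $D$ for its maximum.
The assumption holds for an exponential family whose natural parameter is a continuous function of $(a,\theta)$ with values in the interior of the natural domain.
In particular, it covers Gaussian regression over any compact class of continuous functions on $\A$.
Finitely many arms with different sample spaces can be placed on the product space by padding each observation with uninformative coordinates.

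\begin{assumption}[Question and prior]\label{as:prior}
The answer map $\I$ is Borel and takes finitely many values, at least two.
Every nonempty set of the form $O\cap\{\I=k\}$, with $O$ open, has positive prior mass.
\end{assumption}

The second condition can always be arranged by restricting $\Theta$ to the support of $\Pi_0$ and redefining $\I$ on a null set, such as the set of ties.
Assumptions~\ref{as:model} and~\ref{as:prior} are in force throughout.
The next assumption is used only where stated.

\begin{assumption}[Log-concave model]\label{as:logconcave}
There are $K<\infty$ arms and $\Theta\subset\R^d$.
The prior has a Lebesgue density that is bounded above and away from zero on $\Theta$.
Arm $a$ follows a finite-dimensional minimal exponential family, and its natural parameter $\xi_a(\theta)$ is Lipschitz in $\theta$ and lies in the interior of the natural domain.
Each map $\theta\mapsto\log p(y\mid a,\theta)$ extends to a concave function on the convex hull of $\Theta$.
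\end{assumption}

Linear and canonical generalized linear bandits satisfy Assumption~\ref{as:logconcave}, because $\xi_a$ is linear.
The set $\Theta$ need not be convex, so full-dimensional constraints such as unimodality or Lipschitz continuity of the means are allowed.
So are tabular episodic Markov decision processes with Bernoulli rewards and with all transition and reward probabilities bounded away from $0$ and $1$.
There an arm is a deterministic policy and an observation is a trajectory.
Trajectories take finitely many values, and their log-likelihood is concave in these probabilities.

\section{Posterior Self-Play}\label{sec:algorithm}

\begin{algorithm}[h]
\caption{Posterior Self-Play}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State Draw $\lead_t\sim\Pi_t$ and set $k=\I(\lead_t)$.
\State Draw $\chal_t\sim\Pi_t(\,\cdot\mid\I\ne k)$.
\State Play $a_t\in\argmax_{a}\sum_{s<t}\KL_a(\lead_t,z_s^k)$, with $z_s^k$ as in \eqref{eq:PSP} and any measurable tie-breaking.
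\State Observe $Y_{t+1}$ and update the posterior.
\EndFor
\end{algorithmic}
\end{algorithm}

A single pair supplies a move of the skeptic against every answer at once.

\begin{lemma}\label{lem:rival}
For every answer $k$, the conditional law of $z_t^k$ given $\F_t$ is $\Pi_t(\,\cdot\mid\I\neq k)$.
\end{lemma}
\begin{proof}
For Borel $E\subset\{\I\ne k\}$, the probability that $z_t^k\in E$ is
\[
\Pi_t(E)+\Pi_t(\I=k)\,\frac{\Pi_t(E)}{\Pi_t(\I\ne k)}=\frac{\Pi_t(E)}{\Pi_t(\I\ne k)}.\qedhere
\]
\end{proof}

\begin{remark}[Implementation]
In a finite-armed exponential family with log-partition functions $b_a$, the scores depend on past draws only through running sums of $\xi_a(z_s^k)$ and $b_a(\xi_a(z_s^k))$.
It suffices to keep one sum over all leaders and one correction for each answer. Only one correction changes per round.
In a Markov decision process the score is additive along the trajectory, so the maximization is one dynamic program in the leader's model.

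As in top-two Thompson sampling, drawing the challenger by rejection becomes slow when the posterior concentrates.
Our proofs use only upper bounds on the law of $z_t^k$, so a challenger whose law is at most a constant multiple of the conditioned posterior works equally well.
If the alternative set is a finite union, one may thus select a piece in proportion to its posterior mass and sample within it.
\end{remark}

\begin{remark}[The role of the leader]
Conditioned on the wrong answers, the posterior concentrates on the alternatives least refuted by the arms played so far.
The skeptic therefore nearly best responds to the past.
The experimenter also best responds to the past, but in the game of $\lead_t$, which may differ from the game of $\theta$.
All old draws are rescored under the current leader.
A single draw near $\theta$ therefore triggers a nearly correct response, however misleading the earlier rounds were.
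This takes the place of forced exploration.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Fix the true parameter $\theta$. Abbreviate $v=F^*(\theta)$, $\Alt=\Alt(\theta)$, $z_t=z_t^{\I(\theta)}$ and $f(a,z)=\KL_a(\theta,z)$. Define
\begin{equation}\label{eq:UW}
R_t(a)=\sum_{s<t}f(a,z_s),\quad J_t(z)=\sum_{s<t}f(a_s,z),\quad U_t=\max_{a\in\A}R_t(a),\quad W_t=\inf_{z\in\Alt}J_t(z).
\end{equation}
By \eqref{eq:game} we have $W_t\le tv\le U_t$, and $(U_t-W_t)/t$ is the duality gap of the empirical strategies in the true game.

\begin{theorem}[Optimality in general models]\label{thm:ae}
For $\Pi_0$-almost every $\theta$ with $F^*(\theta)>0$, PSP satisfies, $\Prob_\theta$-almost surely,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\frac{U_t}{t}=\lim_{t\to\infty}\frac{W_t}{t}=\lim_{t\to\infty}-\frac1t\log\Pi_t(\Alt(\theta))=F^*(\theta).
\end{equation}
In particular, every weak limit point of its empirical allocation solves \eqref{eq:game}.
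Conversely, every sampling rule satisfies $\limsup_t-\frac1t\log\Pi_t(\Alt(\theta))\le F^*(\theta)$ almost surely at every $\theta$.
\end{theorem}

\begin{theorem}[Optimality at every instance]\label{thm:every}
Let $F^*(\theta)>0$. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{as:logconcave} holds and $\theta$ is an interior point of $\Theta$; or
\item[(b)] $\KL_a(\theta,\vartheta)>0$ for all $a$ and all $\vartheta\ne\theta$, as in \citet{chernoff1959}.
\end{itemize}
Then PSP satisfies \eqref{eq:main} almost surely.
Moreover, for each $\eps>0$, the last round in which one of the three sequences is more than $\eps$ from $F^*(\theta)$ has finite expectation under $\Prob_\theta$.
\end{theorem}

The proof has three steps: a deterministic bound for approximate fictitious play (Section~\ref{sec:fp}), a lower bound on the posterior mass near $\theta$ (Section~\ref{sec:contention}), and a reduction of PSP to approximate fictitious play (Section~\ref{sec:respond}).

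We prove both theorems together.
A statement indexed by $t$ holds \emph{eventually} if it holds for all $t\ge T$, for some random $T$.
In the \emph{weak} sense $T$ is almost surely finite, and in the \emph{strong} sense $\E_\theta T<\infty$.
In either sense the following rules apply.
\begin{itemize}
\item Finitely many statements that each hold eventually hold eventually together.
\item If a statement holds eventually and $\kappa>0$, then eventually it holds at all times $s\ge\kappa t$.
\item If $E_t$ holds eventually and $\sum_t t\,\Prob_\theta(E_t\setminus E_t')<\infty$, then $E_t'$ holds eventually.
\end{itemize}

\subsection{Approximate Fictitious Play}\label{sec:fp}

\begin{lemma}\label{lem:fp}
For every $\eps>0$ there are $\eta>0$ and $t_0$ with the following property.
Let $t\ge t_0$, let $a_s\in\A$ and $z_s\in\Alt$ be arbitrary for $s<t$, and use the notation \eqref{eq:UW}.
If all but $\eta t$ of the rounds $s<t$ satisfy
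\begin{equation}\label{eq:approxBR}
R_s(a_s)\ge U_s-\eta t\qquad\text{and}\qquad J_s(z_s)\le W_s+\eta t,
\end{equation}
then $U_t-W_t\le\eps t$.
\end{lemma}

The lemma uses only the continuity of $f$.
Since the skeptic mixes over parameters, the payoff is bilinear, and the boundary nonsmoothness that \citet{liu2025} must handle does not arise.

\subsection{The Truth Stays in Contention}\label{sec:contention}

Let
\[
\Lambda_t(\vartheta)=\log\frac{L_t(\theta)}{L_t(\vartheta)},\qquad Z_t=\int e^{-\Lambda_t}\diff\Pi_0,\qquad\text{so that}\quad \diff\Pi_t=Z_t^{-1}e^{-\Lambda_t}\diff\Pi_0 .
\]
We start with a Laplace approximation of the kind used by \citet{russo2020}.

\begin{lemma}[Likelihood approximation]\label{lem:laplace}
For every sampling rule, every $\theta$ and every $\eps>0$, with probability at least $1-Ce^{-ct}$,
\begin{gather*}
\sup_\Theta|\Lambda_t-J_t|\le\eps t,\qquad |\log Z_t|\le\eps t,\qquad |\log\Pi_t(\Alt)+W_t|\le\eps t,\\
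\Pi_t\bigl(J_t>W_t+\eps t\bigm|\Alt\bigr)\le e^{-\eps t/2}.
\end{gather*}
\end{lemma}

The next definition compares two quantities: the evidence $g_t$ needed to overcome the noise, and the expected number of leaders drawn near $\theta$.

\begin{definition}\label{def:contention}
The parameter $\theta$ is weakly (strongly) \emph{in contention} if there is a deterministic nondecreasing sequence $g_t\ge\log^2(t+3)$, with $g_t=o(t)$, for which the following hold in the weak (strong) sense.
\begin{itemize}
\item[(C1)] Eventually $\frac12J_t-g_t\le\Lambda_t\le2J_t+g_t$ on $\Theta$, and $Z_t\ge e^{-2g_t}$.
\item[(C2)] For every neighborhood $B$ of $\theta$ and every $M\ge1$, eventually $\Pi_s(B)\ge Mg_t/t$ for all $s\in[t/M,t]$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:contention}
Fix any sampling rule.
Then $\Pi_0$-almost every $\theta$ is weakly in contention.
Every $\theta$ satisfying (a) or (b) of Theorem~\ref{thm:every} is strongly in contention.
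\end{proposition}

\subsection{Both Players Nearly Best Respond}\label{sec:respond}

In this subsection we run PSP, and we assume that $v>0$ and that $\theta$ is in contention.
``Eventually'' has the corresponding sense.
For $s\ge1$ put
\[
r_s(a,\vartheta)=\frac1s\sum_{j<s}\KL_a(\vartheta,z_j),\qquad u_s(\vartheta)=\max_{a\in\A} r_s(a,\vartheta).
\]
Then $u_s(\theta)=U_s/s\ge v$, and by \eqref{eq:PSP},
\begin{equation}\label{eq:greedy}
r_s(a_s,\lead_s)=u_s(\lead_s)\qquad\text{whenever }\lead_s\notin\Alt.
\end{equation}
Since $v>0$ and $f(\cdot,\theta)=0$, all sufficiently small neighborhoods of $\theta$ are disjoint from $\Alt$.
Finally, let
\[
V_t=-\log\int_{\Alt}e^{-J_t}\diff\Pi_0 ,
\]
which is nonnegative and nondecreasing in $t$.

\begin{lemma}\label{lem:plausible}
Eventually $J_t(\lead_t)\le8g_t$, $\ J_t(z_t)\le4V_t+6g_t$, and $\Pi_t(\Alt)\le e^{3g_t-V_t/2}$.
\end{lemma}
\begin{proof}
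Work on the $\F_t$-measurable event in (C1).
There $\Pi_t(J_t>8g_t)\le e^{-3g_t}/Z_t\le e^{-g_t}$.
The Cauchy--Schwarz inequality gives $\int_\Alt e^{-2J_t}\diff\Pi_0\ge e^{-2V_t}$ and $\int_\Alt e^{-J_t/2}\diff\Pi_0\le e^{-V_t/2}$. Hence
\[
e^{-g_t-2V_t}\le\int_\Alt e^{-\Lambda_t}\diff\Pi_0\le e^{g_t-V_t/2}.
\]
The upper bound proves the third claim.
The lower bound gives $\Pi_t(J_t>4V_t+6g_t\mid\Alt)\le e^{-g_t}$.
The first two claims follow from Lemma~\ref{lem:rival} and $\sum_t te^{-g_t}<\infty$.
\end{proof}

We first show that the answer is learned.
If it were not, leaders near $\theta$ would keep selecting arms that have rarely been played, and by compactness such arms run out.

\begin{proposition}[The answer is learned]\label{prop:answer}
Eventually $\lead_t\notin\Alt$.
\end{proposition}
\begin{proof}
Choose a neighborhood $B$ of $\theta$, disjoint from $\Alt$, such that $|\KL_a(\vartheta,z)-f(a,z)|\le v/8$ for all $\vartheta\in B$ and all $a,z$.
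Partition $\A$ into $m$ Borel cells on each of which $f(\cdot,z)$ oscillates by at most $v/4$, for every $z$.
Put $\kappa=v/(8D)$ and $t_\ell=(\kappa/2)^\ell t$, and consider the $m+1$ windows $(t_\ell/2,t_\ell]$, $\ell=0,\dots,m$.
Eventually the bounds of Lemma~\ref{lem:plausible} hold at all times $j\ge t_{m+1}$, and $t_{m+1}\ge1$.

Let $s$ be a round in one of the windows with $\lead_s\in B$.
By \eqref{eq:greedy} and the choice of $B$,
\[
r_s(a_s,\theta)\ge u_s(\theta)-v/4\ge3v/4 .
\]
The indices $j<\kappa s$ contribute at most $2\kappa D=v/4$ to this average.
So some $j\in[\kappa s,s)$ has $f(a_s,z_j)\ge v/2$.
Each play of the cell of $a_s$ before round $j$ then contributes at least $v/4$ to $J_j(z_j)$, and $J_j(z_j)\le 4V_t+6g_t$. Therefore
\begin{equation}\label{eq:rare}
\text{the cell of $a_s$ was played at most }(16V_t+24g_t)/v\text{ times before time }\kappa s.
\end{equation}

Fix $M$.
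Each window has length proportional to $t$.
By (C2) with a large enough constant, and by \eqref{eq:chernoff} with $x=g_t$, eventually every window contains at least $Mg_t$ rounds with $\lead_s\in B$.
In each window, select a cell that is played in at least $Mg_t/m$ of these rounds.
Two windows $\ell<\ell'$ select the same cell.
Every $s$ in window $\ell$ has $\kappa s>t_{\ell+1}\ge t_{\ell'}$, so \eqref{eq:rare} gives
\[
Mg_t/m\le(16V_t+24g_t)/v .
\]
Taking $M=152m/v$, we find that eventually $V_t\ge8g_t$.
Lemma~\ref{lem:plausible} then gives $\Pi_t(\Alt)\le e^{-g_t}$, and the claim follows.
\end{proof}

Learning the answer is not enough, as Example~\ref{ex:null} shows: the leaders may underrate an arm that they never play.
The next result rules this out.

\begin{proposition}[The experimenter best responds]\label{prop:respond}
For every $\eps>0$, eventually all but $\eps t$ of the rounds $1\le s<t$ satisfy $r_s(a_s,\theta)\ge u_s(\theta)-\eps$.
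\end{proposition}
\begin{proof}
Say that $\vartheta$ \emph{misjudges} arm $a$ if $\max_z|\KL_a(\vartheta,z)-f(a,z)|\ge\eps/4$.
Such pairs $(a,\vartheta)$ form a compact set.
On this set $f(a,\vartheta)>0$, because $f(a,\vartheta)=0$ means that $\theta$ and $\vartheta$ give arm $a$ the same law.
So $f\ge2\eta$ on this set for some $\eta>0$.
Let $B$ be a neighborhood of $\theta$, disjoint from $\Alt$, in which no point misjudges any arm.

\emph{Few unsettled arms are played.}
Let $S_s=\{\vartheta:J_s(\vartheta)\le8g_s\}$.
Call an arm \emph{unsettled} in round $s$ if some point of $S_s$ misjudges it.
Partition $\A$ into $m$ cells on which every $f(\cdot,z)$ oscillates by at most $\eta$.
If $a$ is unsettled in round $s<t$, its cell has so far been played at most $8g_t/\eta$ times.
Hence an unsettled arm is played in at most $m(8g_t/\eta+1)\le C_0g_t$ rounds before $t$.

\emph{Few rounds are doubtful.}
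Call round $s\ge 1$ \emph{doubtful} if some $\vartheta\in S_s$ has $u_s(\vartheta)<u_s(\theta)-3\eps/4$.
This event is $\F_s$-measurable.
If round $s$ is doubtful and $\lead_s\in B$, then \eqref{eq:greedy} gives
\[
r_s(a_s,\theta)\ge u_s(\lead_s)-\tfrac\eps4\ge u_s(\theta)-\tfrac\eps2>u_s(\vartheta)+\tfrac\eps4\ge r_s(a_s,\vartheta)+\tfrac\eps4 .
\]
Thus $\vartheta$ misjudges $a_s$, and $a_s$ is unsettled.
So at most $C_0g_t$ doubtful rounds before $t$ have $\lead_s\in B$.
By \eqref{eq:chernoff} with $x=g_t$, eventually
\[
\sum_{s<t:\ s\text{ doubtful}}\Pi_s(B)\le2(C_0+1)g_t .
\]
By (C2), for each $M$, eventually at most $2(C_0+1)t/M$ rounds in $[t/M,t)$ are doubtful.

\emph{The remaining rounds are good.}
By Lemma~\ref{lem:plausible} and Proposition~\ref{prop:answer}, eventually $\lead_s\in S_s\setminus\Alt$ for all $s\ge t/M$.
If such a round is not doubtful and $a_s$ is not unsettled, then
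\[
r_s(a_s,\theta)\ge r_s(a_s,\lead_s)-\tfrac\eps4=u_s(\lead_s)-\tfrac\eps4\ge u_s(\theta)-\eps .
\]
We have excluded at most $(2C_0+3)t/M+C_0g_t$ rounds.
Since $C_0$ does not depend on $M$ and $g_t=o(t)$, a large $M$ completes the proof.
\end{proof}

\subsection{Proof of the Main Results, Theorems~\ref{thm:ae} and~\ref{thm:every}}

\begin{proof}
Let $\theta$ be in contention with $v>0$.
Fix $\eps>0$ and take $\eta$ from Lemma~\ref{lem:fp}.
By Proposition~\ref{prop:respond}, eventually the first inequality in \eqref{eq:approxBR} fails in at most $\eta t/2$ rounds.
By Lemmas~\ref{lem:rival} and~\ref{lem:laplace}, $J_s(z_s)\le W_s+\eta s$ holds eventually in $s$.
So eventually the second inequality also fails in at most $\eta t/2$ rounds.
Lemma~\ref{lem:fp} and $W_t\le tv\le U_t$ now show that eventually
\[
(v-\eps)t\le W_t\le U_t\le(v+\eps)t .
\]
By Lemma~\ref{lem:laplace}, eventually $|\log\Pi_t(\Alt)+tv|\le2\eps t$ as well.
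Proposition~\ref{prop:contention} makes these statements valid in the weak sense for almost every $\theta$, and in the strong sense under (a) or (b).

The objective in \eqref{eq:game} is weakly upper semicontinuous in $p$ and equals $W_t/t$ at the empirical allocation. So its limit points are optimal.
The converse follows from Lemma~\ref{lem:laplace} and $W_t\le tv$, which hold for every sampling rule.
\end{proof}

\section{Fixed-Confidence Identification}\label{sec:fc}

A procedure is \emph{$\delta$-correct} if, under every $\theta\in\Theta$, it stops with a wrong answer with probability at most $\delta$.
For $\delta<1/2$, its stopping time $\tau$ obeys
\begin{equation}\label{eq:lower}
\E_\theta\tau\ge\frac{1-2\delta}{F^*(\theta)}\log\frac{1-\delta}{\delta}.
\end{equation}
This is the bound of \citet[Theorem~1]{garivier2016}, whose proof applies to any arm space.
Indeed, if $\E_\theta\tau<\infty$, data processing gives $\E_\theta J_\tau(\vartheta)\ge(1-2\delta)\log\frac{1-\delta}{\delta}$ for each $\vartheta\in\Alt$, and the infimum of the left side is at most $F^*(\theta)\,\E_\theta\tau$.

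We combine PSP with the standard mixture likelihood-ratio test \citep{robbins1970,wasserman2020}:
\[
\mathcal E_t(k)=\frac{\int L_t\diff\Pi_0}{\sup_{\vartheta:\,\I(\vartheta)\ne k}L_t(\vartheta)},\qquad
\tau_\delta=\inf\Bigl\{t:\max_k\mathcal E_t(k)\ge1/\delta\Bigr\}.
\]
At $\tau_\delta$ we report a maximizing $k$. The sampling rule does not depend on $\delta$.

\begin{theorem}[Optimal sample complexity]\label{thm:fc}
This procedure is $\delta$-correct.
For $\Pi_0$-almost every $\theta$ with $F^*(\theta)>0$, we have $\tau_\delta/\log(1/\delta)\to1/F^*(\theta)$ almost surely as $\delta\to0$.
For every $\theta$ as in Theorem~\ref{thm:every}, the same holds, and
\[
\lim_{\delta\to0}\frac{\E_\theta\tau_\delta}{\log(1/\delta)}=\frac1{F^*(\theta)} .
\]
\end{theorem}
\begin{proof}
If $k\ne\I(\theta)$ then $\mathcal E_t(k)\le Z_t$.
Under $\Prob_\theta$, the process $Z_t$ is a nonnegative martingale with $Z_0=1$, so Ville's inequality gives correctness.

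For the correct answer, $\log\mathcal E_t(\I(\theta))=\log Z_t+\inf_\Alt\Lambda_t$.
Let $0<\eps<v$.
By Lemma~\ref{lem:laplace} and \eqref{eq:main}, there is an almost surely finite $T$ such that $|\log\max_k\mathcal E_t(k)-tv|\le\eps t$ for all $t\ge T$.
Hence
\[
\tau_\delta\le T+1+\frac{\log(1/\delta)}{v-\eps}.
\]
Each $\mathcal E_t(k)$ is finite, so $\tau_\delta\ge T$ for small $\delta$, and then $\tau_\delta\ge\log(1/\delta)/(v+\eps)$.
This proves the almost sure limit.
Under the hypotheses of Theorem~\ref{thm:every} we can take $\E_\theta T<\infty$, and the display together with \eqref{eq:lower} gives the limit in expectation.
\end{proof}

\section{Proofs}\label{sec:proof}

The standard inequalities used here and above are stated in Appendix~\ref{sec:facts}.

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
We compare the increments of $U$ and $W$ over windows of length $h$, and then average over many scales $h$.
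Set $R_s,J_s,U_s,W_s$ to zero for $s\le0$. All summation indices $s,j$ lie in $\{0,\dots,t-1\}$.

Let $1\le h\le t$.
We have $U_{s-h}\ge R_{s-h}(a_s)$ and $W_{s-h}\le J_{s-h}(z_s)$.
A round satisfying \eqref{eq:approxBR} therefore has
\[
U_s-U_{s-h}\le\sum_{j:\,0<s-j\le h}f(a_s,z_j)+\eta t,\qquad
W_s-W_{s-h}\ge\sum_{j:\,0<s-j\le h}f(a_j,z_s)-\eta t .
\]
In the other rounds these bounds hold with $Dt$ in place of $\eta t$.
Sum over $s$.
The left sides telescope to $\sum_{s=t-h}^{t-1}U_s\ge h(U_t-hD)$ and $\sum_{s=t-h}^{t-1}W_s\le hW_t$. Thus
\begin{equation}\label{eq:window}
h(U_t-W_t)\le h^2D+2(1+D)\eta t^2+A_h(f),\qquad A_h(f)\triangleq\sum_{s,j}k_h(s-j)f(a_s,z_j),
\end{equation}
where $k_h(n)=\operatorname{sgn}(n)\mathbf 1\{|n|\le h\}$.

Let $\eps'=\eps/(D+4)$.
By the Stone--Weierstrass theorem, there are continuous maps $\phi$ on $\A$ and $\psi$ on $\Theta$, with values in a Euclidean ball of some radius $b$, such that $\tilde f(a,z)=\langle\phi(a),\psi(z)\rangle$ is uniformly within $\eps'$ of $f$.
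Then $A_h(f)\le A_h(\tilde f)+2ht\eps'$.

For $0<x\le\pi$ we have $|\sum_{n=1}^h\sin nx|\le\min\{h^2x,\pi/x\}$.
So for any finite set $\mathcal H$ of positive integers, the Fourier transform of the odd kernel $\sum_{h\in\mathcal H}h^{-2}k_h$ has modulus at most
\[
2\sum_{h\ge1}\min\Bigl\{x,\frac{\pi}{xh^2}\Bigr\}\le2\int_0^\infty\min\Bigl\{x,\frac\pi{xu^2}\Bigr\}\diff u=4\sqrt\pi<8 .
\]
As in the Fourier proof of Hilbert's inequality, Parseval's identity shows that convolution with this kernel has $\ell^2$ norm at most $8$. Hence
\[
\sum_{h\in\mathcal H}h^{-2}A_h(\tilde f)\le8b^2t .
\]

Choose $\kappa>0$ with $\log(\eps'/\kappa)>\max\{1,8b^2/\eps'\}$, and let $\mathcal H$ be the set of integers in $[\kappa t,\eps't]$.
For large $t$, the sum $\sigma=\sum_{h\in\mathcal H}1/h$ is at least $\max\{1,8b^2/\eps'\}$.
Also $|\mathcal H|\le\eps't$ and $\sum_{h\in\mathcal H}h^{-2}\le\sigma/(\kappa t)$.
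Multiply \eqref{eq:window} by $h^{-2}/\sigma$ and sum over $\mathcal H$ to obtain
\[
U_t-W_t\le D\eps't+2(1+D)\eta t/\kappa+2\eps't+\eps't .
\]
The choice $\eta=\kappa\eps'/(2+2D)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Put $\eps'=\eps/8$.
Let $\omega_r(y)$ be the largest value of $|\log p(y\mid a,\vartheta)-\log p(y\mid a,\vartheta')|$ over all arms and all $\vartheta,\vartheta'$ at distance at most $r$.
Then $\omega_r\le H$, and $\omega_r\to0$ pointwise as $r\to0$.
Fix $r$ with $\int\omega_r\bar p\le\eps'/4$, and fix a finite $r$-net of $\Theta$.
If $\vartheta'$ is a net point within $r$ of $\vartheta$, then
\[
|\Lambda_t(\vartheta)-J_t(\vartheta)|\le|\Lambda_t(\vartheta')-J_t(\vartheta')|+\sum_{s<t}\omega_r(Y_{s+1})+\eps't/4 .
\]
The process $\Lambda_t(\vartheta')-J_t(\vartheta')$ is a martingale.
The sum is a martingale plus a term of size at most $\eps't/4$.
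By Assumption~\ref{as:model}, inequality \eqref{eq:bernstein} applies to these finitely many martingales.
So $\sup_\Theta|\Lambda_t-J_t|\le\eps't$ with probability at least $1-Ce^{-ct}$.

The functions $J_t/t$ share a deterministic modulus of continuity.
Choose $r'$ such that they vary by at most $\eps'$ between points at distance at most $r'$.
Cover $\Alt$ by finitely many open balls of radius $r'/2$ centered in $\Alt$.
By Assumption~\ref{as:prior}, each of them meets $\Alt$ in a set of positive prior mass.
Every ball of radius $r'$ centered in $\Alt$ contains one of them. Hence
\[
c\,e^{-W_t-\eps't}\le\int_\Alt e^{-J_t}\diff\Pi_0\le e^{-W_t}.
\]
The same bounds hold with $\Theta$ in place of $\Alt$ and $0=J_t(\theta)$ in place of $W_t$.
On the event above, and for $t$ beyond a deterministic threshold, we obtain
\[
\Bigl|\log\int_\Alt e^{-\Lambda_t}\diff\Pi_0+W_t\Bigr|\le3\eps't,\qquad|\log Z_t|\le3\eps't .
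\]
This gives the second and third claims.
It also gives $\Pi_t(J_t>W_t+\eps t\mid\Alt)\le e^{-\eps t+4\eps't}=e^{-\eps t/2}$.
Enlarging $C$ covers small $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contention}]
\emph{Step 1: condition (C1) in general.}
Fix $\theta$ and let $\zeta_t=\max\{\sup_\Theta|\Lambda_t-J_t|,|\log Z_t|\}$.
By Lemma~\ref{lem:laplace}, there are integers $t_1<t_2<\cdots$ with
\[
\sum_{t\ge t_n}t\,\Prob_\theta(\zeta_t>t/n)\le2^{-n}.
\]
Put $g_t'=t/n$ for $t_n\le t<t_{n+1}$, and $g'_t=0$ for $t<t_1$.
Then $g_t=\log^2(t+3)+\max_{s\le t}g_s'$ is nondecreasing and $o(t)$, and (C1) holds in the strong sense.

\emph{Step 2: almost every $\theta$.}
Consider the joint law $\Prob$ under which $\theta\sim\Pi_0$, so that $\Pi_t(B)=\Prob(\theta\in B\mid\F_t)$.
For an open set $B$ and $x>0$, let $\sigma$ be the first time at which $\Pi_t(B)\le x$. Then
\[
\Prob(\theta\in B,\ \sigma<\infty)=\E\bigl[\Pi_\sigma(B)\mathbf 1\{\sigma<\infty\}\bigr]\le x .
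\]
Letting $x\to0$ gives $\Prob(\theta\in B,\ \inf_t\Pi_t(B)=0)=0$.
Apply this to a countable base of $\Theta$ and use Fubini's theorem.
For $\Pi_0$-almost every $\theta$, every neighborhood $B$ of $\theta$ has $\inf_t\Pi_t(B)>0$, $\Prob_\theta$-almost surely.
Since $g_t=o(t)$, condition (C2) holds in the weak sense.

\emph{Step 3: case (b).}
For an open neighborhood $B$ of $\theta$, compactness gives $J_t\ge ct$ outside $B$.
By Lemma~\ref{lem:laplace}, $\Pi_t(B)\ge1/2$ eventually in the strong sense. This gives (C2) for the sequence of Step~1.

\emph{Step 4: case (a), condition (C1).}
Here we use the smaller sequence $g_t=\log^3(t+3)$.
Realize the observations through independent i.i.d.\ sequences, one for each arm.
Let $S_{a,n}$ be the centered sum of the first $n$ sufficient statistics of arm $a$, and let $N_a$ be its number of plays before round $t$. Then
\[
\Lambda_t(\vartheta)-J_t(\vartheta)=\sum_a\bigl\langle\xi_a(\theta)-\xi_a(\vartheta),\,S_{a,N_a}\bigr\rangle .
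\]
Let $\Xi_a$ be the convex hull of $\xi_a(\Theta)$.
For some $r>0$, its closed $r$-neighborhood $\Xi_a^r$ lies in the interior of the natural domain.
On $\Xi_a^r$ the Hessian of the log-partition function is bounded above and, by minimality, uniformly positive definite.
Hence $J_t(\vartheta)$ is within constant factors of $\sum_aN_a|\xi_a(\theta)-\xi_a(\vartheta)|^2$, and
\[
|\Lambda_t-J_t|\le\tfrac12J_t+C\sum_a\max_{1\le n\le t}|S_{a,n}|^2/n .
\]
By \eqref{eq:bernstein}, the last term exceeds $g_t$ with probability at most $Ct\,e^{-c\sqrt{g_t}}$, which decays faster than any power of $t$.
Outside this event the two-sided bound in (C1) holds.
Also $J_t\le C$ within distance $t^{-1/2}$ of $\theta$.
Thus $Z_t\ge c\,t^{-d/2}e^{-g_t}\ge e^{-2g_t}$ for large $t$, and (C1) holds in the strong sense.

\emph{Step 5: case (a), condition (C2).}
We may assume that $B\subset\Theta$ is a ball around $\theta$.
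Choose $\rho\in(0,1)$ with $\theta+\rho(\Theta-\theta)\subset B$, and let $G_t=-\min_\Theta\Lambda_t\ge0$.
The function $\Lambda_t$ is convex and vanishes at $\theta$. So for $\vartheta\in\Theta$,
\[
\Lambda_t\bigl(\theta+\rho(\vartheta-\theta)\bigr)\le\rho\Lambda_t(\vartheta)\le\Lambda_t(\vartheta)+(1-\rho)G_t .
\]
A change of variables and the bounds on the prior density give
\begin{equation}\label{eq:contract}
\Pi_t(B)\ge c\,e^{-(1-\rho)G_t}.
\end{equation}

We bound $G_t$ one arm at a time.
Fix $a$, let $q$ be the dimension of its family, and put $\xi_0=\xi_a(\theta)$.
Let $\ell_n(\xi)$ be the log-likelihood ratio of $\xi$ against $\xi_0$ on the first $n$ observations of the arm.
Let $\widehat\xi$ maximize $\ell_n$ over $\Xi_a$, and write $G_{a,n}=\ell_n(\widehat\xi)$. Then $G_t\le\sum_aG_{a,N_a}$.

For $\gamma\in(0,1)$, let $w$ be the probability density on $\Xi_a^r$ proportional to $|\xi-\xi_0|^{\gamma-q}$, and set
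\[
X_a=\sup_{n\ge0}\int e^{\ell_n(\xi)}w(\xi)\diff\xi\ \ge1 .
\]
The variables $X_a$ are independent, and $\Prob_\theta(X_a\ge x)\le1/x$ by Ville's inequality.

Let $n\ge1$.
Strong concavity of $\ell_n$ on the convex set $\Xi_a\ni\xi_0$ gives $|\widehat\xi-\xi_0|^2\le CG_{a,n}/n$.
On the ball of radius $r/\sqrt n$ around $\widehat\xi$, we therefore have $w\ge c\,((1+G_{a,n})/n)^{(\gamma-q)/2}$.
The average of $\ell_n$ over this ball is at least $G_{a,n}-C$, since the linear Taylor term averages to zero.
Jensen's inequality on the ball yields
\[
X_a\ge c\,n^{-\gamma/2}(1+G_{a,n})^{-q/2}e^{G_{a,n}} .
\]
Since $e^{(1-\rho)x}\le C\,[(1+x)^{-q/2}e^x]^{1-\rho/2}$ for $x\ge0$, we get $e^{(1-\rho)G_{a,n}}\le Cn^\gamma X_a^{1-\rho/2}$.
Together with \eqref{eq:contract} and $G_{a,0}=0$, this gives, for all $t\ge1$,
\[
\min_{s\le t}\Pi_s(B)\ge\frac{c}{t^{K\gamma}X},\qquad X\triangleq\prod_aX_a^{1-\rho/2}.
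\]

Let $\alpha=1+\rho/2$.
Since $\alpha(1-\rho/2)<1$, we have $\E_\theta X^\alpha<\infty$. So $X\le t^{1/\alpha}$ eventually in the strong sense.
The exponent $\alpha$ does not depend on $\gamma$, so we may choose $\gamma$ with $K\gamma+1/\alpha<1$.
Then, for every $M$, we have $c\,t^{-K\gamma-1/\alpha}\ge Mg_t/t$ for all large $t$. This proves (C2) in the strong sense.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memoryless}]
For a set $S$ of $m+1$ arms, let $\mathbf 1_S$ be its indicator vector and put $q_S=q(\cdot\mid0,\mathbf 1_S)+q(\cdot\mid\mathbf 1_S,0)$.
Choose an arm $i$ uniformly at random, and partition the others uniformly into $m$ blocks of size $m$.
Let $S_j$ consist of block $j$ and arm $i$.
Given $S_j$, the arm $i$ is uniform on $S_j$, so $\E\,q_{S_j}(i)\le2/m$.
By Markov's inequality, some realization has at least $m/2$ indices $j$ with $q_{S_j}(i)\le4/m$.

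Let $\Theta$ consist of $0$ and the vectors $\mathbf 1_{S_j}$ for these indices.
Ask whether the parameter is $0$, and let $\theta=0$.
Then $F^*(\theta)=1/2$, attained by playing only arm $i$.
Every leader--challenger pair consists of $0$ and one of the vectors $\mathbf 1_{S_j}$.
So arm $i$ has frequency at most $4/m+o(1)$ almost surely.
At each time, one of the retained blocks has frequency at most $2/m$.
Hence $W_t/t\le3/m+o(1)$, and Lemma~\ref{lem:laplace} gives the claim.
\end{proof}

\section{Conclusion}

Two posterior draws per round and a record of past draws suffice for first-order optimal pure exploration in general structured models.
The conditioned posterior plays the skeptic.
The leader provides the exploration that the experimenter needs, because the posterior keeps enough mass near the truth.

Several questions remain.
Our guarantees are asymptotic, and the proofs do not give a useful bound on the initial phase.
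Fictitious play can converge at arbitrarily slow polynomial rates \citep{abernethy2026}, so good finite-time bounds may require smoothing the maximization in \eqref{eq:PSP}.
We also assume a compact parameter space and a unique correct answer.
Unbounded priors, multiple correct answers and regret minimization are natural next settings.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2026)]{abernethy2026}
J.~Abernethy, J.~Lazarsfeld, and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Brown(1951)]{brown1951}
G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.

\bibitem[Chernoff(1959)]{chernoff1959}
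H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30:755--770, 1959.

\bibitem[Danskin(1981)]{danskin1981}
J.~M. Danskin. Fictitious play for continuous games revisited. \emph{International Journal of Game Theory}, 10:147--154, 1981.

\bibitem[Degenne et~al.(2019)]{degenne2019}
R.~Degenne, W.~M. Koolen, and P.~M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

\bibitem[Degenne et~al.(2020)]{degenne2020}
R.~Degenne, P.~M\'enard, X.~Shang, and M.~Valko. Gamification of pure exploration for linear bandits. In \emph{ICML}, 2020.

\bibitem[Degenne and Serr\'e(2026)]{degenne2026}
R.~Degenne and G.~Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

\bibitem[Doob(1949)]{doob1949}
J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.

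\bibitem[Garivier and Kaufmann(2016)]{garivier2016}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem[Hough(2026)]{hough2026}
M.~Hough. Convergence of the Frank--Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

\bibitem[Jourdan et~al.(2022)]{jourdan2022}
M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide, and E.~Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022.

\bibitem[Kone et~al.(2025)]{kone2025}
C.~Kone, M.~Jourdan, and E.~Kaufmann. Pareto set identification with posterior sampling. In \emph{AISTATS}, 2025.

\bibitem[Leslie and Collins(2006)]{leslie2006}
D.~S. Leslie and E.~J. Collins. Generalised weakened fictitious play. \emph{Games and Economic Behavior}, 56:285--298, 2006.

\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, K.~Jamieson, and L.~Jain. Optimal exploration is no harder than Thompson sampling. In \emph{AISTATS}, 2024. arXiv:2310.06069.

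\bibitem[Liu et~al.(2025)]{liu2025}
X.~Liu, C.~Qin, and W.~You. Pure exploration via Frank--Wolfe self-play. arXiv:2509.19901, 2025.

\bibitem[Qin and You(2025)]{qin2025}
C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, version of May 2025.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem[Robinson(1951)]{robinson1951}
J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54:296--301, 1951.

\bibitem[Russo(2020)]{russo2020}
D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68:1625--1647, 2020.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

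\bibitem[Shang et~al.(2020)]{shang2020}
X.~Shang, R.~de~Heide, E.~Kaufmann, P.~M\'enard, and M.~Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In \emph{AISTATS}, 2020.

\bibitem[Wang et~al.(2021)]{wang2021}
P.-A. Wang, R.-C. Tzeng, and A.~Proutiere. Fast pure exploration via Frank--Wolfe. In \emph{NeurIPS}, 2021.

\bibitem[Wasserman et~al.(2020)]{wasserman2020}
L.~Wasserman, A.~Ramdas, and S.~Balakrishnan. Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117:16880--16890, 2020.

\end{thebibliography}

\appendix
\section{Auxiliary Facts}\label{sec:facts}

\paragraph{Ville's inequality.}
If $Q_n$ is a nonnegative supermartingale with $Q_0=1$, then $\Prob(\sup_nQ_n\ge x)\le1/x$.

\paragraph{Lower tail for adapted indicators.}
Let $\chi_s\in\{0,1\}$ be $\F_{s+1}$-measurable, with $\pi_s=\E[\chi_s\mid\F_s]$.
Then $\E[e^{\pi_s/2-\chi_s}\mid\F_s]\le1$, because $1-e^{-1}\ge1/2$.
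For sums over any fixed finite set of rounds, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Prob\Bigl(\sum_s\chi_s\le\tfrac12\sum_s\pi_s-x\Bigr)\le e^{-x}.
\end{equation}

\paragraph{Bernstein's inequality.}
Let $Q_n$ be a martingale with $Q_0=0$. Suppose that the conditional expectation of $e^{\lambda|Q_{n+1}-Q_n|}$ given the past is at most $C_1$, for some $\lambda>0$ and all $n$.
Then, for some $c=c(\lambda,C_1)>0$ and all $x>0$,
\begin{equation}\label{eq:bernstein}
\Prob(|Q_n|\ge x)\le2\exp\bigl(-c\min\{x^2/n,\,x\}\bigr).
\end{equation}

\end{document}
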